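# Heat Field Twins: Sharp Limits for Local Heat Signatures in Four and More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat Field Signatures (HFS) describe a point cloud through the first two derivatives of its Gaussian heat field at its own points. We ask how much can be gained by taking more derivatives, using every diffusion scale, and pooling arbitrarily. We call two non-congruent clouds *$k$-twins* if no such signature of order $k$ separates them.

Twins of every order exist in $\mathbb R^4$, and we determine their least size up to an additive constant: $4k+O(1)$ points in $\mathbb R^4$, and $2k+O(1)$ points in every higher dimension. In particular, two 16-point clouds in $\mathbb R^4$ have identical HFS at all scales. In dimension at most three, twins need more than $k^2/16$ points, and we leave their existence open.

Twins in $\mathbb R^4$ can have different numbers of clusters. In the plane, this can happen while the local signatures agree to exponentially small error. For integral signatures, no fixed finite set of heat energies $\int u^p$ ($p\in\mathbb N$) determines all clouds in $\mathbb R^3$, whereas the whole sequence, over all scales, determines every finite cloud.

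## 1 Introduction

The reach of a geometric invariant is often established by a pair of objects that it confuses. Isospectral drums played this role for the Laplace spectrum (Gordon et al., 1992), and degenerate atomic structures played it for molecular descriptors (Pozdnyakov et al., 2020).

We look for such pairs for the Heat Field Signatures of Wang, Tian and Coskunuzer (2026). Their method attaches to a cloud $X\subset\mathbb R^n$ the field

$$
u_X(y,t)=(4\pi t)^{-n/2}\sum_{z\in X}e^{-\|y-z\|^2/4t},
$$

evaluates invariants of its derivatives at each point of $X$, and pools the results. The authors propose richer differential and integral invariants as a next step.

Hiding a change from one point is easy: rotating a regular polygon with many vertices leaves all low-order derivatives on its axis unchanged. HFS, however, examines the field from every point of the cloud, including the points that moved. A counterexample must hide the change from all of them. We achieve this with a parity twist that isometries can move around the cloud, so that each point can attribute it to a polygon that it cannot resolve.

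Our contributions are:

- We construct **twins of every order in $\mathbb R^4$**, including a 16-point pair for HFS itself.
- We prove **matching size bounds in every dimension $n\ge4$**, up to an additive constant, and a quadratic lower bound for $n\le3$.
- We show that local heat signatures can **miss connectivity**, exactly in $\mathbb R^4$ and up to exponentially small error in $\mathbb R^2$ and $\mathbb R^3$.
- We show that the **full sequence of heat energies determines a cloud**, while no fixed finite part of it suffices in $\mathbb R^3$.

## 2 Related Work

**Distance-based invariants.** Pairwise distances determine generic clouds but not all clouds (Boutin and Kemper, 2004). Pozdnyakov and Ceriotti (2022) give clouds in $\mathbb R^3$ that distance-based message passing cannot separate. In our terminology these are $0$-twins, while HFS has order two. Passing richer messages between points can give completeness (Delle Rose et al., 2023; Dym et al., 2026). We study features computed separately at each point and then pooled.

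**Atom-centered descriptors.** By Lemma 1, heat derivatives of order $k$ at all scales carry the same data as an atom-centered density expansion (Bartók et al., 2013; Drautz, 2019) with angular cutoff $k$ and unlimited radial range and resolution. Domina and Ceriotti (2026) use twisted rings to defeat truncated descriptors at one center. Hordan et al. (2026) bound the degrees of separating invariants, and observe that summing over all centers mitigates single-center degeneracies. Our examples defeat all centers at once, for arbitrary radial functions and body order. We know of no earlier such examples for arbitrary $k$, or of sharp bounds on their size.

**Heat data and moment problems.** Agranovsky and Quinto (2001) study the points from which a finitely supported signed source is invisible. Jin and Zhou (2026) use interlaced polygons to produce equal heat traces at chosen sensors. In our problem the sensors are the sources themselves. Our construction combines Lenz's orthogonal circles (see Erdős, 1960) with the parity twist of Cai, Fürer and Immerman (1992). Our size bounds use nonnegative polynomial certificates, a classical device in moment problems (see de Castro and Gamboa, 2012).

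## 3 Heat Field Twins

### 3.1 Overview

A cloud is a finite nonempty set of distinct points. Congruence allows reflections.

**Definition.** Write $X\sim_kY$ if there are a bijection $\pi:X\to Y$ and, for each $x\in X$, an isometry $g_x$ with $g_x(\pi x)=x$, such that

$$
\partial_y^\alpha u_X(x,t)=\partial_y^\alpha u_{g_xY}(x,t)
\qquad\text{for all }|\alpha|\le k,\ t>0. \tag{1}
$$

If $X$ and $Y$ are also non-congruent, they are *$k$-twins*. Let $M_n(k)$ be the least value of $|X|$ among $k$-twins in $\mathbb R^n$, or $\infty$ if there are none.

A *local signature of order $k$* is any function of the cloud that is constant on the classes of $\sim_k$. It may compute any $O(n)$-invariant of the derivatives at a point, jointly over all scales, and pool in any permutation-invariant way.

**HFS has order two.** The function $t\mapsto u_X(x,t)$ determines the distances from $x$. These give the scale schedule, the global signatures, the heat dimension $d_{\rm heat}$, the transition rate $\tau$ and the Heat Dimension Spectrum. The log-Hessian eigenvalues use two spatial derivatives. Thus HFS-simple, HFS-desc and HFS-full, with any learned weights, agree on $2$-twins. The hybrid HFS+DGCNN also reads raw coordinates and is outside this class.

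### 3.2 Heat Derivatives and Shell Moments

**Lemma 1.** *For clouds $X,X'$, the derivatives of $u_X$ and $u_{X'}$ of order at most $k$ agree at $x$ for all $t>0$ if and only if*

$$
\sum_{z\in X\cap S}f(z)=\sum_{z\in X'\cap S}f(z)
$$

*for every sphere $S$ centered at $x$, including radius zero, and every polynomial $f$ of degree at most $k$.*

*Proof.* Take $x=0$ and write

$$
u_X(y,t)=(4\pi t)^{-n/2}e^{-\|y\|^2/4t}\sum_{z\in X}e^{-\|z\|^2/4t}e^{\langle y,z\rangle/2t}.
$$

The prefactor is smooth and nonzero. The derivatives therefore agree exactly when the sums $\sum_z z^\alpha e^{-\|z\|^2/4t}$ agree for $|\alpha|\le k$. The functions $e^{-r^2/4t}$ for distinct $r\ge0$ are linearly independent, which separates the spheres. ∎

In particular, twins in $\mathbb R^n$ remain twins in $\mathbb R^{n+1}$, so $M_{n+1}(k)\le M_n(k)$.

We will also use the following **polygon rule**. Suppose that $x$ is equidistant from all points of a circle, and that $N>k$. Replacing one regular $N$-gon on the circle by another leaves the derivatives of order at most $k$ at $x$ unchanged. Indeed, $f$ restricts to a trigonometric polynomial of degree less than $N$, whose sum over either polygon is $N$ times its mean.

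### 3.3 The Four-Circle Twist

An *$N$-gadget* is a pair of finite sets $R^+,R^-\subset\mathbb C\setminus\{0\}$ such that:

1. each of the reflections $z\mapsto\bar z$ and $z\mapsto-\bar z$ exchanges $R^+$ and $R^-$;
2. $R^+\setminus R^-$ and $R^-\setminus R^+$ are regular $N$-gons on one circle centered at $0$.

By the first condition, these polygons avoid the coordinate axes.

Read indices modulo $4$, and put $\iota_j(a+ib)=ae_j+be_{j+1}\in\mathbb R^4$. Given four $N$-gadgets and signs $\sigma\in\{\pm\}^4$, define

$$
X_\sigma=\bigcup_{j=1}^4\iota_j\bigl(R_j^{\sigma_j}\bigr).
$$

Negating coordinate $j$ flips exactly $\sigma_{j-1}$ and $\sigma_j$. Coordinate sign changes therefore preserve the parity $\prod_j\sigma_j$, and act transitively on the sign vectors of each parity.

**Lemma 2.** *If $N>k$, then $X=X_{++++}$ and $Y=X_{-+++}$ satisfy $X\sim_kY$.*

*Proof.* The sets $D_j=\iota_j(\mathbb C)\setminus\mathbb Re_{j+1}$ are disjoint, cover both clouds, and are preserved by sign changes. Choose a sign change $g_j$ taking $Y$ to the cloud whose only minus sign is in position $j+2$.

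Then $g_jY$ arises from $X$ by replacing one polygon in $\iota_{j+2}(\mathbb C)$. In particular, the two clouds agree on $D_j$. Setting $\pi=g_j^{-1}$ on $X\cap D_j$ thus defines a bijection $X\to Y$. Every $x\in D_j$ is orthogonal to $\iota_{j+2}(\mathbb C)$, so the polygon rule gives (1) with $g_x=g_j$. ∎

## 4 Results

### 4.1 The Smallest Twins

**Informal statement.** To identify all clouds with at most $m$ points, a local signature needs order about $m/4$ in $\mathbb R^4$ and about $m/2$ in higher dimensions. These orders also suffice. In $\mathbb R^3$, order $\lceil4\sqrt m\rceil$ suffices.

**Theorem 1 (Size of twins).** *There is an absolute constant $C$ such that, for every $k\ge2$,*

$$
\begin{aligned}
k^2/16&<M_n(k)\le\infty &&(n\le3),\\
4k-C&\le M_4(k)\le4k+8,\\
2k&\le M_n(k)\le2k+8 &&(n\ge5).
\end{aligned}
$$

*Moreover, there are $2$-twins in $\mathbb R^4$ with 16 points each.*

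The 16-point pair is obtained from Lemma 2 with the squares $R_j^\pm=\{jz:z^4=\pm i\}$, $j=1,\dots,4$. The proof is in Appendix A.

### 4.2 Connectivity

Let $G_r(X)$ be the graph joining points at distance at most $r$. We say that $X$ and $Y$ *differ in connectivity* if, for some $r$, $G_r(X)$ has two components and $G_r(Y)$ has one. Single-linkage clustering and zero-dimensional persistence separate such a pair.

**Theorem 2 (Hidden connectivity).**

*(a) For every $k\ge2$, there are $k$-twins in $\mathbb R^4$ with $O(k)$ points that differ in connectivity.*

*(b) For $n\in\{2,3\}$ and arbitrarily large $m$, there are $m$-point clouds $X,Y\subset\mathbb R^n$ that differ in connectivity, a bijection $\pi:X\to Y$, and isometries $g_x$ with $g_x(\pi x)=x$, such that*

$$
t^{|\alpha|/2}\bigl|\partial_y^\alpha u_X(x,t)-\partial_y^\alpha u_{g_xY}(x,t)\bigr|
\le C_\alpha e^{-cm}\,u_X(x,t)
$$

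*for all $x\in X$, $t>0$ and $\alpha$. Here $c>0$ is absolute and $C_\alpha$ depends only on $\alpha$. At matched points, $d_{\rm heat}$, $\tau$ and the normalized log-Hessian eigenvalues differ by $e^{-\Omega(m)}$, uniformly in $t$.*

The proof is in Appendix B.

### 4.3 Global Energies and Heat Bodies

The global block of HFS is built from $E_2$, where $E_p(t)=\int_{\mathbb R^n}u_X(y,t)^p\,dy$.

**Theorem 3 (Heat energies).**

*(a) For every $P\ge2$, there are non-congruent clouds in $\mathbb R^3$ with $O(P^{12}\log^3P)$ points and the same functions $E_1,\dots,E_P$.*

*(b) Two clouds in $\mathbb R^n$ with the same $E_p(t)$ for all integers $p\ge1$ and all $t>0$ are congruent.*

The proof is in Appendix C. By the layer-cake formula, the volumes of the sets $\{u_X(\cdot,t)\ge s\}$, over all $s,t>0$, also determine the cloud. Wang et al. call such sets heat bodies and use them only for visualization.

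### 4.4 Discussion

The threshold at dimension four has a geometric cause. The cheapest way to hide a change is to place it on a circle, and the points that miss it lie on the axis of that circle. In $\mathbb R^4$ the axis is a plane, which has room for another circle. In $\mathbb R^3$ it is a line, which meets each sphere at most twice.

The sufficiency statements concern exact data at all scales, with one frame per point shared across scales. They do not apply to the eight-scale implementation of HFS. The examples are worst cases, since distances already determine generic clouds. The constant $C$ from our proof is large and has not been optimized.

## 5 Conclusion

From dimension four onward, no fixed order of differentiation makes pooled local heat signatures complete, and Theorem 1 gives the required order up to an additive constant. We have not decided whether exact $k$-twins with $k\ge2$ exist in $\mathbb R^2$ or $\mathbb R^3$. In those dimensions, Theorem 2 shows that recovering connectivity from local derivatives of fixed order can require exponential precision.

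# Appendix

## A Size of Twins: Proof of Theorem 1

### A.1 Constructions

Let $\Pi^\pm=\{z\in\mathbb C:z^N=\pm i\}$. Conjugation exchanges these polygons. The reflection $z\mapsto-\bar z$ exchanges them when $N$ is even and preserves each when $N$ is odd.

**Dimension four.** Take the even $N\in\{k+1,k+2\}$, and apply Lemma 2 to $R_j^\pm=j\,\Pi^\pm$ for $j=1,\dots,4$. The clouds have $4N\le4k+8$ points, which is 16 when $k=2$.

Both centroids are $0$, so a congruence would be linear. The radii are distinct, so it would preserve each plane $\iota_j(\mathbb C)$. It would then preserve their intersections, the coordinate axes, and be a sign change. Sign changes preserve parity, so the clouds are not congruent.

**Dimension five and higher.** Take the odd $N\in\{k+1,k+2\}$. In $\mathbb R^5$, put

$$
X=\iota_1(\Pi^+)\ \cup\ \{\pm3(e_2+e_5)\}\ \cup\ \{\pm4(e_4+e_5)\}\ \cup\ \iota_3(2\Pi^+).
$$

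Obtain $Y$ by replacing $\iota_1(\Pi^+)$ with $\iota_1(\Pi^-)$. Each cloud has $2N+4\le2k+8$ points.

For $x$ in the last two pieces, let $g_x$ be the identity. These points are orthogonal to $e_1$ and $e_2$. For $x$ in the first two pieces, let $g_x$ negate coordinates $2,4,5$. Then $g_xY$ differs from $X$ only in the last polygon, and $x$ is orthogonal to $e_3$ and $e_4$. The map $\pi x=g_x^{-1}x$ is a bijection, and the polygon rule gives $X\sim_kY$.

A congruence $h$ would be linear and would match the four pieces by their norms. It would preserve both polygon planes, so $he_5=\epsilon e_5$ for a sign $\epsilon$. The two antipodal pairs force $he_2=\epsilon e_2$ and $he_4=\epsilon e_4$, and hence $he_1=\pm e_1$ and $he_3=\pm e_3$. Since $N$ is odd, $h$ flips both polygons or neither. But $Y$ has exactly one flipped polygon.

### A.2 Switches and the Bound in All Dimensions

For the rest of Appendix A, fix $k$-twins $X,Y\subset\mathbb R^n$ with $m$ points each.

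For every $x\in X$, the symmetric difference $X\triangle g_xY$ is nonempty and does not contain $x$. If a sphere $S$ centered at $x$ meets it, put

$$
A=S\cap(X\setminus g_xY),\qquad B=S\cap(g_xY\setminus X).
$$

We call $(S,A,B)$ a *switch at $x$*. By Lemma 1, every polynomial of degree at most $k$ has equal sums over $A$ and $B$. In particular, both sets are nonempty.

**Lemma 3.** *Let $(S,A,B)$ be a switch. Let $F=F_1\cup\dots\cup F_j$, where $0\le j\le k/2$ and each $F_i$ is an affine subspace or a hypersphere. If $A\cup B\not\subset F$, then each of $A$ and $B$ has at least $k+1-2j$ points outside $F$.*

*Proof.* No $F_i$ equals $S$. Any other hypersphere either misses $S$ or meets it in a hyperplane section. We may therefore assume that all $F_i$ are affine.

Suppose that $b\in B\setminus F$, and consider

$$
f(z)=\prod_{i=1}^j\operatorname{dist}(z,F_i)^2\prod_{a\in A\setminus F}\|z-a\|^2.
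$$

On $S$, each factor $\|z-a\|^2$ agrees with an affine function. So $f$ agrees on $S$ with a polynomial of degree at most $2j+|A\setminus F|$. It vanishes on $A$, is nonnegative on $B$, and is positive at $b$. Hence $2j+|A\setminus F|\ge k+1$.

In particular, $A\setminus F$ is nonempty. The same argument applies with $A$ and $B$ exchanged, so a point of either set outside $F$ gives both bounds. ∎

Now take any switch $(S,A,B)$, a point $x\in A$, and a switch $(S',A',B')$ at $x$. Lemma 3 with $j=0$ gives $|A'|\ge k+1$. Since $x\notin S'$, the case $j=1$ gives $|A\setminus S'|\ge k-1$. These are disjoint subsets of $X$, so $m\ge2k$.

### A.3 Dimension at Most Three

The *axis* of a circle is the set of points equidistant from all its points. It suffices to treat $n=3$, where axes are lines. Suppose that $m\le k^2/16$.

Choose switches $(S_i,A_i,B_i)$ successively, requiring $A_{j+1}\not\subset S_1\cup\dots\cup S_j$, for as long as possible. While $j\le k/8$, Lemma 3 shows that step $j+1$ covers more than $k/2$ new points of $X$. The process therefore stops after $J\le k/8$ steps.

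Let $x\in X$ be different from the $J$ centers, and let $(S,A,B)$ be a switch at $x$. Since $S\ne S_i$ and $A\subset\bigcup_i(S\cap S_i)$, at most $J$ planes cover $A$. Take a minimal such cover, and apply Lemma 3 to all its planes but one. The remaining plane contains more than $3k/4$ points of $A$. Thus $x$ lies on the axis of a circle containing more than $3k/4$ points of $X$.

There are at most $k/8$ such circles. Indeed, two circles share at most two points, so for $j\le k/8$ the $(j+1)$-st circle contributes more than $3k/4-2j\ge k/2$ new points.

Hence $X$ is covered by at most $k/8$ points and $k/8$ lines. Every sphere then contains at most $3k/8$ points of $X$, which contradicts $|A|\ge k+1$.

### A.4 Dimension Four

Here a *plane* is a two-dimensional affine subspace. The axis of a circle is the plane through its center orthogonal to it.

Put $L=4168$. By enlarging $C$, we may assume $k\ge2^{23}$, so $m\ge2^{24}$ by A.2. Suppose that

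$$
m<4k-8L-28. \tag{2}
$$

We show that $X$ and $Y$ are congruent, which is a contradiction.

**Step 1: $X$ is covered by $L$ planes.** Let $\epsilon_3=1/4$ and $\epsilon_{d-1}=\epsilon_d^2/2$, so that $\epsilon_0=2^{-23}$. For $d\in\{1,2,3\}$, call a $d$-dimensional sphere *heavy* if it contains at least $\epsilon_dm$ points of $X$. Call a heavy sphere *minimal* if it contains no heavy sphere of lower dimension.

Two distinct minimal $d$-spheres meet in a non-heavy sphere of lower dimension, or in at most $2\le\epsilon_0m$ points. They therefore share at most $\epsilon_{d-1}m$ points of $X$. If there were $q=2/\epsilon_d$ of them, their union would contain at least

$$
q\epsilon_dm-\binom q2\epsilon_{d-1}m>m
$$

points of $X$. So there are at most $8+64+4096=L$ minimal spheres.

The sphere of a switch at $x$ contains at least $k+1>m/4$ points of $X$, so it contains a minimal sphere. The points equidistant from a given minimal sphere lie in a plane, and $x$ is one of them.

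**Step 2: switches lie on rich circles.** Call a circle *rich* if it contains at least $k-2L$ points of $X$.

Given a switch $(S,A,B)$, take a minimal subfamily of the $L$ planes that covers $A$. By Lemma 3 it also covers $B$. Omitting one plane and applying Lemma 3 again shows that this plane contains at least $k-2L$ points of each of $A$ and $B$. We obtain:

> **(∗)** For each $x\in X$, the nonempty set $X\triangle g_xY$ is covered by rich circles whose axes contain $x$. Each circle of this cover contains at least $k-2L$ points of $g_xY$.

Four circles with at least $k-2L-4$ points each would contain at least $4(k-2L-4)-12$ points in total. By (2),

> **(∗∗)** No $m$-point set has at least $k-2L-4$ points on each of four distinct circles.

Thus there are at most three rich circles. Each contains at least $k-2L-4$ points of every $g_xY$, because it either belongs to the cover in (∗) or meets that cover in at most four points.

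**Step 3: the position of the rich circles.** By (∗), every point of $X$ lies on the axis of a rich circle. A rich circle $\Gamma$ contains at least seven points of $X$, so three of them lie on the axis of one rich circle $\Gamma'$. That axis is then the plane of $\Gamma$. Write $\Gamma\to\Gamma'$.

Each arrow replaces the direction of a plane by its orthogonal complement, so directed cycles have even length. There are at most three circles, each with an outgoing arrow. Hence there is a cycle $\Gamma_1\to\Gamma_2\to\Gamma_1$. These circles lie in orthogonal planes $P_1,P_2$, and both are centered at $P_1\cap P_2$, which we take as the origin.

A third rich circle must lie in $P_1$ or $P_2$, say in $P_1$. Let $a$ be its center, and put $a=0$ if there is no third circle. By (∗), $X$ and every $g_xY$ lie in $P_1\cup P_2\cup(a+P_2)$. Also by (∗),

$$
\begin{aligned}
x\in X\cap P_1,\ x\notin\{0,a\}&\ \Longrightarrow\ X\triangle g_xY\subset P_2\setminus\{0\},\\
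x\in X\cap P_2,\ x\ne0&\ \Longrightarrow\ X\triangle g_xY\subset P_1\setminus\{0\}.
\end{aligned} \tag{3}
$$

Pick $x_1\in X\cap\Gamma_1$ with $x_1\ne a$. Replace $Y$ by $g_{x_1}Y$, adjusting $\pi$ and the $g_x$ accordingly. Now $Y$ agrees with $X$ outside $P_2\setminus\{0\}$.

Every $g_x$ permutes $\{P_1,P_2\}$, and hence is linear. To see this, note that $g_x\Gamma_i$ contains at least $k-2L-4\ge7$ points of $g_xY$. It therefore lies in $P_1$, $P_2$ or $a+P_2$. When $a\ne0$, the last option gives a fourth circle, contrary to (∗∗).

**Step 4: assembling a congruence.** Pick $x_2\in X\cap\Gamma_2$ and put $g=g_{x_2}$. By (3), $gY$ agrees with $X$ outside $P_1\setminus\{0\}$.

Suppose that $g$ preserves both planes, and write $g=g'\oplus g''$. Then $g''(Y\cap P_2)=X\cap P_2$. Outside $P_1\cup P_2$, the clouds $X$, $Y$ and $gY$ all equal one set $a+T$ with $T\subset P_2$. This set is $g$-invariant, and projecting to $P_2$ gives $g''T=T$. Hence $\mathrm{id}\oplus g''$ maps $Y$ onto $X$.

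Suppose instead that $g$ exchanges the planes. Then

$$
g(X\cap P_1)=g(Y\cap P_1)=X\cap P_2.
$$

The two planes contain equally many rich circles, so there is no third one. Thus $a=0$ and $X,Y\subset P_1\cup P_2$.

Choose $y\in Y\cap\Gamma_2$ and let $x=\pi^{-1}y=g_xy\ne0$. The map $g_x$ sends $P_2$ to the plane $P_i$ containing $x$. By (3), it sends $Y\cap P_2$ onto $X\cap P_i$. Composing with $g$ if $i=1$, we obtain $g''\in O(P_2)$ with $g''(Y\cap P_2)=X\cap P_2$. Again $\mathrm{id}\oplus g''$ maps $Y$ onto $X$. This completes the proof of Theorem 1. ∎

## B Hidden Connectivity: Proof of Theorem 2

**A gadget with two arcs.** Let $N\ge6$ with $N\equiv2\pmod4$, and put $\delta=\pi/(4N)$ and $r=2\delta$. Label the points $e^{i(\pi/4+j\delta)}$ by $j\in\mathbb Z/8N$, and define

$$
\begin{aligned}
R_N^+&=\{j:\ j\not\equiv4\ (\mathrm{mod}\ 8),\ \ j\not\equiv\pm1\ (\mathrm{mod}\ 2N)\},\\
R_N^-&=\{j:\ j\not\equiv0\ (\mathrm{mod}\ 8),\ \ j\not\equiv\pm1\ (\mathrm{mod}\ 2N)\}.
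\end{aligned}
$$

The coordinate reflections act by $j\mapsto\pm2N-j$, and $2N\equiv4\pmod8$. So this is an $N$-gadget. Both sets contain the points $\pm1,\pm i$, whose labels are the odd multiples of $N$.

The labels missing from $R_N^+$ are isolated, apart from two runs of three centered at $2N$ and $6N$. Gaps of angle at most $2\delta$ are bridged at distance $r$, and gaps of angle $4\delta$ are not. Hence $G_r(R_N^+)$ consists of two arcs, containing $\{1,i\}$ and $\{-1,-i\}$. By reflection, the arcs of $G_r(R_N^-)$ contain $\{1,-i\}$ and $\{-1,i\}$.

**Part (a).** Choose $N$ with $k<N\le k+4$, and use this gadget in all four positions of Lemma 2. The clouds have at most $32N$ points.

There are no edges between orthogonal circles. If $p\in\iota_{j-1}(\mathbb C)$ and $q\in\iota_j(\mathbb C)$ are adjacent, then $p_jq_j=\langle p,q\rangle\ge1-r^2/2$. Both are then within $r$ of the same point $\pm e_j$, so the edge creates no new connection.

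The components are therefore determined by the arcs, which join $\pm e_j$ to $\pm\sigma_je_{j+1}$. Even parity gives two components and odd parity gives one.

**Part (b).** Let $W=\{(1+j/N)\omega:0<j<2N,\ \omega^4=1\}$ be four spokes, and put

$$
X=R_N^+\cup W\cup3R_{3N}^+,\qquad Y=R_N^-\cup W\cup3R_{3N}^+.
$$

Then $N\le m\le40N$. Consecutive labels are at arc length $\delta$ on both circles, so each circle splits into two arcs as above. Each spoke has spacing $1/N<r$, and is adjacent only to the arcs containing its endpoints. Thus $G_r(X)$ has two components and $G_r(Y)$ has one.

Let $g_x$ be the identity if $\|x\|\ge\sqrt3$, and conjugation otherwise. Set $\pi x=g_x^{-1}x$. Then $g_xY$ arises from $X$ by replacing a regular $N'$-gon on a circle of radius $\rho$, where $(\rho,N')$ is $(1,N)$ or $(3,3N)$ respectively. This circle is at distance at least $\sqrt3-1$ from $x$.

Put $w(\theta)=x-\rho(\cos\theta,\sin\theta)$. A point at angle $\theta$ contributes

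$$
\phi(\theta)=H_\alpha\bigl(w/\sqrt t\bigr)\,e^{-w\cdot w/4t}
$$

to $(4\pi t)^{n/2}t^{|\alpha|/2}\partial_y^\alpha u(x,t)$, where $H_\alpha$ is a fixed polynomial.

For real $\theta$ we have $w\cdot w>1/2$ and $\|w\|\le6$. By uniform continuity, there is an absolute $\eta>0$ such that $\operatorname{Re}(w\cdot w)\ge1/4$ and $\|w\|\le7$ whenever $|\operatorname{Im}\theta|\le\eta$. On this strip, $\phi$ is holomorphic and bounded by a constant depending only on $\alpha$, uniformly in $t$. Its $l$-th Fourier coefficient is therefore $O_\alpha(e^{-\eta|l|})$.

A sum over a regular $N'$-gon retains only frequencies divisible by $N'$, and frequency zero cancels between the two polygons. Their sums differ by

$$
O_\alpha\bigl(N'e^{-\eta N'}\bigr)=O_\alpha(e^{-cm}).
$$

The point $x$ itself gives $(4\pi t)^{n/2}u_X(x,t)\ge1$, which proves the inequality. The same argument applies when the plane is placed in $\mathbb R^3$.

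Finally, by the heat equation, $d_{\rm heat}=n+2t\,\partial_t\log u$, $\tau=t\,\partial_td_{\rm heat}$ and the matrix $2t\nabla^2\log u$ are fixed polynomials in the ratios $t^{|\alpha|/2}\partial_y^\alpha u/u$ with $|\alpha|\le4$. These ratios are $O(m)$ at sample points. The three quantities therefore change by $e^{-\Omega(m)}$, and so do the eigenvalues, by Weyl's inequality. ∎

## C Heat Energies: Proof of Theorem 3

Completing the square gives

$$
E_p(t)=p^{-n/2}(4\pi t)^{-n(p-1)/2}\sum_{\mathbf x\in X^p}e^{-V(\mathbf x)/4pt},
\qquad V(\mathbf x)=\sum_{a<b}\|x_a-x_b\|^2.
$$

Knowing $E_p$ is thus equivalent to knowing the multiset of values of $V$ on $X^p$.

**Part (a).** Consider the $2^{R^3}-1$ clouds in $\{1,\dots,R\}^3$. For $p\le P$, the function $V$ takes values in a fixed set of at most $2P^2R^2$ integers, each with multiplicity at most $R^{3P}$. There are therefore at most $2^{8P^4R^2\log_2R}$ possible lists $(E_1,\dots,E_P)$.

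A congruent copy of a cloud is determined by the image of an affine basis, so each congruence class has at most $R^{12}$ members in the grid. When $R$ is a sufficiently large multiple of $P^4\log P$, the classes outnumber the lists.

**Part (b).** Both clouds have $m=E_1$ points. Fix a prime $\ell>m^m$, and let $Q>1$ be a power of $\ell$. Put $q_a=Q^{2^a}$ for $1\le a\le m$, and $p=\sum_aq_a$.

The $\ell$-group $\prod_a\mathbb Z/q_a$ acts on $X^p$ by cyclically shifting $m$ blocks of lengths $q_1,\dots,q_m$. This action preserves $V$. Modulo $\ell$, the size of each level set of $V$ equals its number of fixed points. The fixed points are the $m^m<\ell$ tuples that are constant on each block. Hence $E_p$ determines the multiset of numbers

$$
\sum_{a<b}Q^{2^a+2^b}\|x_a-x_b\|^2,\qquad(x_1,\dots,x_m)\in X^m.
$$

Let $(x_1,\dots,x_m)$ enumerate $X$. For each $Q$, some $(y_1,\dots,y_m)\in Y^m$ gives the same number. One tuple does so for infinitely many $Q$, so the two polynomials in $Q$ coincide. The exponents $2^a+2^b$ are distinct, which gives $\|x_a-x_b\|=\|y_a-y_b\|$ for all $a,b$. The $y_a$ are then distinct and enumerate $Y$, so $X$ and $Y$ are congruent. ∎
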